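\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Real Interference Alignment with Random Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motahari, Oveis Gharan, and Khandani proved that the real, time-invariant, single-antenna two-user $X$ channel has $\frac43$ Degrees of Freedom (DOF) for almost all channel gains. A short proof of this theorem is given that uses no Diophantine approximation. Many copies of one finite alignment scheme are superposed along random directions, and a single union bound controls the decoding error. The proof applies whenever the four gains are nonzero and $h_{11}h_{22}/(h_{12}h_{21})$ is irrational.

The same bound recovers the achievable DOFs that those authors obtained for Gaussian interference channels. It also gives an elementary proof of the known result that $K$ users can achieve $\frac K2$ DOF if no direct gain lies in the field generated by the cross gains.
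\end{abstract}

\begin{IEEEkeywords}
$X$ channel, interference channels, interference alignment, degrees of freedom, random projections.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} several transmitters share a medium, each receiver loses part of its signal space to messages that it does not want. Interference alignment limits this loss by making the unwanted signals overlap. Maddah-Ali, Motahari, and Khandani \cite{MMK} introduced the idea for the multiple-antenna $X$ channel. Jafar and Shamai \cite{JS} showed that the single-antenna $X$ channel has at most $\frac43$ Degrees of Freedom (DOF), and attained this value with varying gains. Cadambe and Jafar \cite{CJ} attained $\frac K2$ in the $K$-user Gaussian Interference Channel (GIC), again with varying gains.

With fixed real gains, signal and interference have to be separated on a single line. Etkin and Ordentlich \cite{EO} did this for a class of GICs by means of Diophantine approximation. Motahari, Oveis Gharan, and Khandani \cite{MOK} then proved that the fixed two-user $X$ channel has $\frac43$ DOF almost surely. This is the main theorem of \cite{MOK} and the subject of the present paper. Its proof bounds the minimum distance of the received constellation with the Khintchine--Groshev theorem.

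The method was extended to larger networks in \cite{MOMK}. For the $X$ channel, Niesen and Maddah-Ali \cite{NM} refined it to a constant-gap approximation of capacity outside an outage set. Beresnevich and Velani \cite[Theorem 10]{BV} used results on the space of lattices to show that the exceptional gains have Hausdorff dimension at most $4-\frac13$. Each of these proofs estimates the set of channels on which a constellation is badly separated.

A second line of work, begun by Wu, Shamai, and Verd\'u \cite{WSV}, uses information dimension and self-similar inputs. The work closest to ours is that of Stotz and B\"olcskei \cite{SB}. They removed the separation requirement for the GIC by perturbing the contraction ratio of the inputs and applying a deep theorem of Hochman \cite{Hochman}. G\"ul et al.\ \cite{GSJBS} derived a general condition for $\frac K2$ DOF in this way.

We take from \cite{SB} the idea of varying the code while the channel stays fixed. We give every layer its own independent random direction, and this reduces the analysis to the probability that a uniform random variable falls in an interval. Such averaging is familiar from random linear hashing and from Kaufman's proof of Marstrand's projection theorem \cite{Kaufman}. Peres, Simon, and Solomyak \cite{PSS} used independent perturbations at each scale to handle overlaps in iterated function systems. The alignment pattern and Property $\Gamma$ below come from \cite{MOK}, and the use of Fano's inequality follows \cite{EO,MOK}.

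Section II describes the results, and Section III the code. Section IV analyzes the code and applies it; the proof of the main theorem, including the converse, is complete at the end of Section IV-B. Section V treats the symmetric three-user GIC, and Section VI concludes.

\textbf{Notation}: $[Q]=\{0,1,\ldots,Q-1\}$. Bold letters are vectors of length $L$, and $\mathbf t\cdot\mathbf s$ is the inner product. Logarithms are to base 2, and $\mathsf h$ is differential entropy. ``Almost surely'' refers to Lebesgue measure on the gains.

\section{Main Contributions}
All networks in this paper have finitely many nodes and the form
\begin{equation}\label{model}
y_i=\sum_j h_{ij}x_j+z_i .
\end{equation}
The gains are real, fixed, and known to all nodes. The noises are $\mathcal N(0,\sigma^2)$, independent across receivers and time, and each transmitter has average power at most $P$. There are $M$ independent messages. Message $k$ is held by one transmitter and wanted by one receiver, denoted by $i(k)$.

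Let $C_{\rm sum}(P)$ be the sum capacity. A DOF of $r$ is \emph{achievable} if
\[
\liminf_{P\to\infty}\frac{C_{\rm sum}(P)}{\frac12\log P}\ge r .
\]
The \emph{total DOF} is the limit of this ratio, when it exists.

\subsection{Random Directions: Counting Replaces Minimum Distance}
Suppose that a finite scheme can be decoded in the absence of noise, and that no receiver sees more than $N\ge2$ values. Theorem \ref{count} says that the number of bits it carries, divided by $\log N$, is an achievable DOF. The spacing of the received values does not enter this formula.

The proof keeps two standard tools from \cite{MOK}, namely Fano's inequality and the channel coding theorem. The remaining analysis in \cite{MOK} needs the convergence case of the Khintchine--Groshev theorem, which is a measure estimate over integer vectors followed by the Borel--Cantelli lemma. It then needs a transfer of the null set from ratios of received coefficients to the gains, a Gaussian tail bound, and a balance of $\epsilon$-dependent exponents. Here the union bound of Lemma \ref{union} takes the place of these steps. No dimension theory is used.

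\subsection{The $X$ Channel: One Irrational Number Is Enough}
Theorem \ref{X} shows that the two-user $X$ channel has total DOF $\frac43$ if its gains are nonzero and the \emph{cross ratio} $h_{11}h_{22}/(h_{12}h_{21})$ is irrational. The excluded gains lie on countably many algebraic hypersurfaces in $\mathbb R^4$. The theorem therefore contains the main theorem of \cite{MOK}.

\subsection{Interference Channels: The Same Count Applies}
The DOFs obtained for GICs in \cite{MOK} also follow from Theorem \ref{count}, without Hurwitz's theorem or an induction on carries. So does the achievability of $\frac K2$ under the condition of \cite{GSJBS}. For GICs, with the DOF defined as an upper limit, the conclusion of Theorem \ref{count} already follows from \cite[Proposition 1]{SB}, which rests on Hochman's theorem. Our contribution there is the elementary proof.

\section{Coding Scheme}

\subsection{Encoding}
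A \emph{base scheme} consists of a finite nonempty alphabet $\mathcal U_k$ for each message $k$ and, for each Transmitter $j$, a real function $s_j$ of the symbols $u_k\in\mathcal U_k$ that it holds. Let $S>0$ be an upper bound on all values of all $|s_j|$.

One channel use carries $L$ copies, or layers, of the base scheme. Let the vectors $\mathbf u_k$ be independent and uniform on $\mathcal U_k^L$. Applying $s_j$ to each layer gives a vector $\mathbf s_j\in\mathbb R^L$. All transmitters use the same vector of directions $\mathbf t\in[0,A]^L$, which the receivers know, and send
\begin{equation}\label{input}
x_j=\mathbf t\cdot\mathbf s_j,\qquad\text{so that}\qquad |x_j|\le SLA .
\end{equation}
The parameters $L$, $A$, and $\mathbf t$ will depend on $P$. The base scheme will not.

\subsection{Received Signal and Interference Alignment}
If the base scheme were used alone and without noise, Receiver $i$ would observe
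\[
d_i=\sum_j h_{ij}s_j .
\]
Let $\mathcal D_i$ be the set of possible values of $d_i$. The purpose of alignment is to make this set small while preserving the following property.

\begin{definition}
A base scheme has \emph{Property $\Gamma$} if, for every $k$, the value of $d_{i(k)}$ determines $u_k$.
\end{definition}

Fix $N\ge2$ with $|\mathcal D_i|\le N$ for all $i$. Since the sets are finite, there is a $\gamma>0$ such that distinct points of any one $\mathcal D_i$ are at least $\gamma$ apart. We never need to estimate $\gamma$.

By linearity, the inputs (\ref{input}) produce
\begin{equation}
y_i=\mathbf t\cdot\mathbf d_i+z_i,\qquad \mathbf d_i=\sum_j h_{ij}\mathbf s_j\in\mathcal D_i^L .
\end{equation}

\subsection{Decoding}
Receiver $i$ selects the vector $\hat{\mathbf d}_i\in\mathcal D_i^L$ that minimizes $|y_i-\mathbf t\cdot\hat{\mathbf d}_i|$, breaking ties in a fixed order. If $\hat{\mathbf d}_i=\mathbf d_i$ and Property $\Gamma$ holds, it recovers its symbols in every layer.

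An outer code removes the remaining errors. For any fixed $\mathbf t$, the channel coding theorem with interference treated as noise \cite{EGK} gives
\begin{equation}\label{outer}
C_{\rm sum}(P)\ge\sum_{k=1}^M I(\mathbf u_k;y_{i(k)})\qquad\text{if } SLA\le\sqrt P .
\end{equation}
Indeed, draw the $M$ codebooks independently, with independent uniform letters. Averaged over the other codebooks, message $k$ sees the memoryless channel from $\mathbf u_k$ to $y_{i(k)}$. The power constraint holds in every channel use by (\ref{input}).

\section{Achievable Degrees of Freedom}

\subsection{Performance Analysis: A Union Bound}

\begin{lemma}\label{union}
If $\mathbf t$ is uniform on $[0,A]^L$ and independent of the data and the noise, then
\[
\Pr\{\hat{\mathbf d}_i\ne\mathbf d_i\}\le\frac{4\sigma N^L}{\gamma A}.
\]
\end{lemma}
\begin{IEEEproof}
Condition on $\mathbf d_i$ and $z_i$, and fix $\mathbf d'\in\mathcal D_i^L$ with $\mathbf d'\ne\mathbf d_i$. The receiver can select $\mathbf d'$ only if $|y_i-\mathbf t\cdot\mathbf d'|\le|z_i|$, which implies
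\[
|\mathbf t\cdot(\mathbf d'-\mathbf d_i)|\le2|z_i| .
\]
Some coordinate of $\mathbf d'-\mathbf d_i$, say the $l$th, has absolute value at least $\gamma$. Given the other coordinates of $\mathbf t$, the inequality confines $t_l$ to an interval of length at most $4|z_i|/\gamma$. It therefore has probability at most $4|z_i|/(\gamma A)$. Sum over the at most $N^L$ choices of $\mathbf d'$ and use $E|z_i|\le\sigma$.
\end{IEEEproof}

Assume Property $\Gamma$ and take $A=LN^L$. By the lemma, the sum of the receivers' error probabilities, averaged over $\mathbf t$, is at most $c/L$, where $c$ is $4\sigma/\gamma$ times the number of receivers. Fix a vector $\mathbf t$ for which this sum is at most $c/L$. Fano's inequality gives
\[
I(\mathbf u_k;y_{i(k)})\ge\Big(1-\frac cL\Big)L\log|\mathcal U_k|-1=(L-c)\log|\mathcal U_k|-1 .
\]
For large $P$, let $L$ be the largest integer with $SL^2N^L\le\sqrt P$. Then (\ref{outer}) applies, and $L\log N\sim\frac12\log P$ as $P\to\infty$. Summing over $k$ and dividing by $\frac12\log P$ yields the following result.

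\begin{theorem}\label{count}
Suppose that a base scheme for the network (\ref{model}) has Property $\Gamma$, and that $|\mathcal D_i|\le N$ for all $i$, where $N\ge2$. Then the DOF
\[
\frac{\sum_{k=1}^M\log|\mathcal U_k|}{\log N}
\]
is achievable.
\end{theorem}

\begin{remark}
In the $X$ channel scheme of \cite{MOK}, the integer alphabets grow with $P$, so one must know how fast the gaps between received points close. Here only the number of layers grows with $P$. The gap $\gamma$ stays fixed and costs a bounded number of bits. The alphabets are enlarged only after the limit in $P$ has been taken.
\end{remark}

\subsection{Two-user $X$ Channel: $\text{DOF}=\frac43$ for Irrational Cross Ratios}
The $X$ channel has two transmitters and two receivers. Transmitter $j$ holds a message $U_j$ for Receiver 1 and a message $V_j$ for Receiver 2. Assume that the four gains are nonzero and that the cross ratio is irrational.

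\emph{Achievability.} The subfield $\mathbb F$ of $\mathbb R$ generated by the gains is countable, so there is a real number $\theta\notin\mathbb F$. For symbols $u_1,u_2,v_1,v_2\in[Q]$, put
\[
s_1=h_{22}u_1+\theta h_{12}v_1,\qquad s_2=h_{21}u_2+\theta h_{11}v_2 .
\]
Apart from the factor $\theta$, this is the alignment of \cite{MOK}. It gives
\begin{align*}
d_1&=(h_{11}h_{22}u_1+h_{12}h_{21}u_2)+\theta\,h_{11}h_{12}(v_1+v_2),\\
d_2&=h_{21}h_{22}(u_1+u_2)+\theta\,(h_{12}h_{21}v_1+h_{11}h_{22}v_2).
\end{align*}
A number $\alpha+\theta\beta$ with $\alpha,\beta\in\mathbb F$ determines $\alpha$ and $\beta$. Moreover, $h_{11}h_{22}$ and $h_{12}h_{21}$ are linearly independent over $\mathbb Q$. Hence $d_1$ determines $(u_1,u_2)$ and $d_2$ determines $(v_1,v_2)$, which is Property $\Gamma$.

Each $d_i$ is a function of two symbols and one sum of two symbols, so $|\mathcal D_i|\le2Q^3$. By Theorem \ref{count}, the DOF
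\[
\frac{4\log Q}{\log(2Q^3)}
\]
is achievable for every $Q$. Letting $Q\to\infty$ shows that $\frac43$ is achievable.

\emph{Converse.} The upper bound is due to Jafar and Shamai \cite{JS}, and \cite{MOK} quotes it from there. We include the usual genie argument for completeness. With $w=z_2-(h_{21}/h_{11})z_1$, we have
\[
y_2=\frac{h_{21}}{h_{11}}(y_1-h_{12}x_2)+h_{22}x_2+w .
\]
Consider codes of length $n\to\infty$ with vanishing error probability. An observer of $(y_1^n,w^n,V_2)$ can decode $U_1$ and $U_2$, re-encode $x_2^n$, compute $y_2^n$, and decode $V_1$. By Fano's inequality,
\begin{align*}
n(R_{U_1}+R_{U_2}+R_{V_1})-o(n)
&\le I(U_1,U_2,V_1;\,y_1^n,w^n\mid V_2)\\
&\le \mathsf h(y_1^n)+\mathsf h(w^n)-\mathsf h(z_1^n,w^n)\\
&\le n\big(\tfrac12\log P+O(1)\big).
\end{align*}
The last step holds for $P\ge1$ because $y_1$ has average power $O(P)$, while $(z_1,w)$ is a nondegenerate Gaussian pair whose law does not depend on $P$. Relabeling the transmitters and the receivers gives the same bound for any three of the four rates. Adding the four bounds gives $3C_{\rm sum}(P)\le4\cdot\frac12\log P+O(1)$.

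Finally, the gains that we excluded satisfy $h_{11}h_{12}h_{21}h_{22}=0$, or $h_{11}h_{22}=qh_{12}h_{21}$ for some $q\in\mathbb Q$. They form a countable union of null sets. This establishes the main theorem.

\begin{theorem}\label{X}
If the four gains are nonzero and $h_{11}h_{22}/(h_{12}h_{21})$ is irrational, then the total DOF of the two-user $X$ channel exists and equals $\frac43$. In particular, it equals $\frac43$ almost surely.
\end{theorem}

\subsection{$K$-user Gaussian Interference Channel: Rational Dimensions}
In the $K$-user GIC, Transmitter $i$ has one message, which is wanted by Receiver $i$. Spans and dimensions below are over $\mathbb Q$.

\begin{theorem}\label{space}
Let $\mathcal V\subset\mathbb R$ be a $\mathbb Q$-subspace of finite dimension $p\ge1$, and put $\mathcal W_i=\sum_{j\ne i}h_{ij}\mathcal V$. Suppose that, for every $i$,
\[
h_{ii}\ne0,\qquad \dim\mathcal W_i\le m,\qquad h_{ii}\mathcal V\cap\mathcal W_i=\{0\}.
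\]
Then the DOF $\frac{Kp}{p+m}$ is achievable.
\end{theorem}
\begin{IEEEproof}
Let $T_1,\ldots,T_p$ be a basis of $\mathcal V$. Every user takes the alphabet $\{\sum_l a_lT_l:a_l\in[Q]\}$, of size $Q^p$, and sends $s_j=u_j$. Then $d_i=h_{ii}u_i+I_i$ with $I_i\in\mathcal W_i$, so Property $\Gamma$ holds.

By clearing denominators, choose a basis of $\mathcal W_i$ in which all the numbers $h_{ij}T_l$, $j\ne i$, have integer coordinates. The coordinates of $I_i$ are then integers of size $O(Q)$. Thus $|\mathcal D_i|\le BQ^{p+m}$ for a constant $B\ge2$ independent of $Q$. Theorem \ref{count} gives the DOF $Kp\log Q/\log(BQ^{p+m})$. Let $Q\to\infty$.
\end{IEEEproof}

With $\mathcal V=\mathbb Q$, the theorem shows that $\frac K{m+1}$ is achievable if the cross gains at each receiver span a space of dimension at most $m$ that does not contain the direct gain. This excludes only countably many values of each direct gain. It gives the almost sure DOF of \cite[Theorem 4]{MOK}. The case $K=3$, $m=1$ gives \cite[Theorem 5]{MOK}, which concerns rational cross gains.

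\subsection{$K$-user Gaussian Interference Channel: $\frac K2$ for Almost All Gains}
The condition in the next theorem and the growth argument in its proof are those of \cite{GSJBS}. The use of monomials goes back to \cite{CJ,MOMK}.

\begin{theorem}\label{half}
If no direct gain lies in the subfield $\mathbb F$ of $\mathbb R$ generated by all the cross gains, then the DOF $\frac K2$ is achievable. This condition holds almost surely.
\end{theorem}
\begin{IEEEproof}
Let $\mathcal V_n$ be the span of the monomials of degree at most $n$ in the cross gains, and let $p_n=\dim\mathcal V_n$. The sequence $p_n$ is nondecreasing, and $1\le p_n\le(n+1)^{K(K-1)}$. It cannot grow exponentially, so $\liminf p_{n+1}/p_n=1$.

For $\mathcal V=\mathcal V_n$ we have $\mathcal W_i\subseteq\mathcal V_{n+1}\subseteq\mathbb F$. Since $h_{ii}\notin\mathbb F$, we also have $h_{ii}\neq0$ and $h_{ii}\mathcal V_n\cap\mathbb F=\{0\}$. Theorem \ref{space} gives the DOF $Kp_n/(p_n+p_{n+1})$, which tends to $\frac K2$ along a subsequence.

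For fixed cross gains the field $\mathbb F$ is countable. The last assertion follows by Fubini's theorem.
\end{IEEEproof}

For $K=3$ this gives $\frac32$ almost surely, and hence also the value $\frac43$ of \cite[Theorem 6]{MOK}.

\section{Symmetric Three-user Channel}
Now let $K=3$, let every direct gain be 1, and let every cross gain be $h$.

\subsection{Rational Channel Gains}

\begin{theorem}\label{rational}
Let $h=n/m$, where $n$ and $m$ are coprime positive integers, and put $a=\max\{n,\lceil m/2\rceil\}$. If $a\ge2$, then the DOF
\[
\frac{3\log a}{\log\big(a(2a-1)\big)}
\]
is achievable.
\end{theorem}
\begin{IEEEproof}
Take $s_j=u_j\in[a]$. Each receiver sees $u+hI$, where $u\in[a]$ is its own symbol and $I\in[2a-1]$. Thus $|\mathcal D_i|\le a(2a-1)$.

If $u+hI=u'+hI'$ with $u\ne u'$, then $m(u-u')=n(I'-I)\ne0$. Coprimality gives $n\le|u-u'|\le a-1$ and $m\le|I-I'|\le2a-2$. Together these contradict the definition of $a$. Hence Property $\Gamma$ holds, and Theorem \ref{count} applies.
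\end{IEEEproof}

This is the value in \cite[Theorem 7]{MOK} when $2n\ge m$ or $m$ is odd. When $m=2s>2n$, it is larger, because $\log(2s^2-s)$ replaces $\log(2s^2-n)$ in the denominator. The case $a=1$ occurs only for $h\in\{1,\frac12\}$, where the formula of \cite{MOK} is undefined.

\subsection{Irrational Channel Gains}
The last result is \cite[Theorem 9]{MOK}.

\begin{theorem}
If $h$ is irrational, then the DOF $\frac32$ is achievable.
\end{theorem}
\begin{IEEEproof}
Apply Theorem \ref{space} with $\mathcal V=\mathbb Q$, $\mathcal W_i=h\mathbb Q$, and $p=m=1$.
\end{IEEEproof}

\section{Conclusion}
Superposition along random directions turns a finite scheme that is decodable without noise into an achievable DOF for the Gaussian network. The analysis is one union bound followed by Fano's inequality. For the two-user $X$ channel with nonzero gains and an irrational cross ratio, four symbols from alphabets of size $Q$ produce at most $2Q^3$ values at each receiver, and the total DOF of $\frac43$ follows.

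The argument shows that good directions exist at each power level but does not exhibit them. It does not give a constant-gap approximation such as that of \cite{NM}, and it does not determine the DOF for rational cross ratios.

\end{document}
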